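# A Short Proof of the Geometric Convergence of the Primal-Dual Method of Multipliers Based on a Symmetric Factorisation

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give a short proof of the geometric convergence bound stated by Sherson, Heusdens and Kleijn for the primal-dual method of multipliers (PDMM) with strongly convex, smooth costs. The hypotheses, the rate and the constant in the auxiliary error bound are the same as theirs. Each iteration acts on the error as a matrix, and splitting this matrix symmetrically reduces the theorem to one quadratic inequality for the eigenvalues of a fixed symmetric matrix. Conjugate functions, monotone operator theory and the spectral theory of alternating projections are not needed. The proof also avoids a two-step estimate in the original argument which does not hold. A three-node example shows that the rate is attained and that the original primal prefactor needs the correction made here.

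## I. INTRODUCTION

Many signal processing tasks in sensor networks amount to minimising a sum of local convex costs under linear constraints between neighbouring nodes. The primal-dual method of multipliers (PDMM) of Zhang and Heusdens [1] solves such problems with one local minimisation and one exchange of messages per iteration. Its rate of convergence therefore determines its communication cost.

Geometric rates are well established for the related alternating direction method of multipliers (ADMM) over networks [2], [3], [4]. They also follow from error bounds for averaged operators [5]. PDMM, however, is a Peaceman-Rachford iteration without averaging. The tight bounds of Giselsson and Boyd [6], [7] cover such iterations, but require a surjective constraint matrix, which a network rarely provides. Other analyses concern asymptotic or local rates [8], [9], or variants of PDMM on networks with a central server [10].

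The closest earlier work is that of Sherson, Heusdens and Kleijn [11]. Their main theorem is a global geometric bound for PDMM on any network and with any step size. Their argument transfers strong convexity and smoothness to the conjugate function and applies the contraction theorem of [6] on a subspace. It then reduces the worst case of two iterations to a maximisation over an ellipsoid, and imports the eigenvalues of generalised alternating projections from [12]. This last stage uses an eigenvalue of a nonsymmetric matrix as its norm, and the resulting two-step inequality is false. Using the true norm repairs the argument but weakens the rate.¹

The purpose of this paper is to obtain the rate stated in [11] by a shorter route. We write the error as a product of matrices and regroup the product so that all of the decay comes from one symmetric matrix. The eigenvalues of that matrix are bounded by taking a single inner product. Beyond linear algebra and first-order optimality conditions, the proof uses only the textbook inequality (1).

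Several ingredients are not new. The reference sequence, the idea of contraction on a subspace and the formula for the rate come from [11], where a square-root similarity is also used to locate the spectrum. The factor $\delta$ is that of [6], and its matrix form goes back to [13]. Our secant matrix is the symmetric rank-one formula of quasi-Newton methods [14]. Regrouping a product into symmetric factors is familiar from alternating projections, and for $\delta=0$ our estimate reduces to the classical one of [15], [16]. The contribution here is to apply this regrouping to the nonlinear iteration itself, which removes the need for the theorems of [6] and [12].

Sec. II and III fix notation and definitions. Sec. IV derives the error recursion. Sec. V notes a consequence for strictly convex costs, which is not used afterwards. The main theorem is proved in Sec. VI, Sec. VII treats an example, and Sec. VIII concludes.

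¹ All comments on [11] refer to its June 2017 version. A later journal version, which as we recall works with singular values, was not available for comparison. Since a norm is at least the spectral radius, that change cannot improve on the rate proved here.

## II. NOMENCLATURE

All spaces are real and finite dimensional. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The range of a matrix $\mathbf C$ is $\operatorname{ran}(\mathbf C)$, and its largest and smallest nonzero singular values are $\sigma_{\max}(\mathbf C)$ and $\sigma_{\min\neq0}(\mathbf C)$. For symmetric matrices, $\mathbf A\preceq\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semidefinite. We take $0^0=1$.

## III. BACKGROUND

**Definition III.1.** *Strong Convexity and Smoothness: A differentiable function $f$ is $\mu$-strongly convex if $f-\frac{\mu}{2}\|\cdot\|^2$ is convex, and $\beta$-smooth if $\frac{\beta}{2}\|\cdot\|^2-f$ is convex.*

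Every convex, $L$-smooth function $\phi$ satisfies the cocoercivity inequality [17, Theorem 2.1.5]

$$\|\nabla\phi(\mathbf x)-\nabla\phi(\mathbf y)\|^2\le L\langle\nabla\phi(\mathbf x)-\nabla\phi(\mathbf y),\mathbf x-\mathbf y\rangle. \tag{1}$$

This includes $L=0$, where $\phi$ is affine.

**Definition III.2.** *Friedrichs Angle: For subspaces $\mathcal X$ and $\mathcal Y$, $\cos\theta_F$ is the least $c\geq0$ such that $|\langle\mathbf u,\mathbf v\rangle|\le c\|\mathbf u\|\|\mathbf v\|$ for all $\mathbf u\in\mathcal X$ and $\mathbf v\in\mathcal Y$ orthogonal to $\mathcal X\cap\mathcal Y$.*

Thus $\theta_F$ is the smallest nonzero principal angle, or $\pi/2$ if there is none. Compactness and the equality case of the Cauchy-Schwarz inequality give $\cos\theta_F<1$.

## IV. AN ERROR RECURSION FOR THE PRIMAL-DUAL METHOD OF MULTIPLIERS

In this section we recall the algorithm and subtract from it a trajectory whose primal variable is optimal.

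### A. The Problem and the Algorithm

On an undirected graph $(V,E)$, consider

$$\min_{\mathbf x}\ f(\mathbf x)=\sum_{i\in V}f_i(\mathbf x_i)\quad\text{s.t.}\quad\mathbf A_{i|j}\mathbf x_i+\mathbf A_{j|i}\mathbf x_j=\mathbf b_{ij}\quad\forall(i,j)\in E, \tag{2}$$

where $f$ is real valued, convex and differentiable. Define $\mathbf C$ and $\mathbf d$ so that $\mathbf C\mathbf x-\mathbf d$ has one block $\mathbf A_{i|j}\mathbf x_i-\frac12\mathbf b_{ij}$ for each directed edge $i|j$. We exclude the trivial case $\mathbf C=\mathbf 0$. Let $\mathbf P$ exchange the blocks $i|j$ and $j|i$. Then $\mathbf P=\mathbf P^T=\mathbf P^{-1}$, and the constraints read $(\mathbf I+\mathbf P)(\mathbf C\mathbf x-\mathbf d)=\mathbf 0$.

Given a step size $\rho>0$ and any $\mathbf z^{(0)}$, PDMM [11, Algorithm 1] is the iteration

$$\begin{aligned}\mathbf x^{(k+1)}&=\arg\min_{\mathbf x}\Big(f(\mathbf x)-\langle\mathbf C^T\mathbf z^{(k)},\mathbf x\rangle+\frac\rho2\|\mathbf C\mathbf x-\mathbf d\|^2\Big),\\ \mathbf z^{(k+1)}&=\mathbf P\big(\mathbf z^{(k)}-2\rho(\mathbf C\mathbf x^{(k+1)}-\mathbf d)\big).\end{aligned} \tag{3}$$

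Put $\mathcal U=\operatorname{ran}(\mathbf C)$ and $\mathcal W=\mathcal U+\mathbf P\mathcal U$, and let $\boldsymbol\Pi$ be the orthogonal projector onto $\mathcal U$. Note that $\mathbf P$ preserves both $\mathcal W$ and $\mathcal W^\perp$.

### B. Subtracting a Reference Trajectory

Let $\mathbf x^*$ solve (2) and put $\mathbf s=\mathbf C\mathbf x^*-\mathbf d$, so that $\mathbf P\mathbf s=-\mathbf s$. The Lagrange condition gives $\nabla f(\mathbf x^*)=\mathbf C^T\boldsymbol\lambda^*$ for some $\boldsymbol\lambda^*\in\operatorname{ran}(\mathbf I+\mathbf P)$, so that $\mathbf P\boldsymbol\lambda^*=\boldsymbol\lambda^*$. Set $\mathbf z^*=\boldsymbol\lambda^*+\rho\mathbf s$, let $\mathbf n$ be the projection of $\mathbf z^{(0)}-\mathbf z^*$ onto $\mathcal W^\perp$, and define

$$\tilde{\mathbf z}_k=\mathbf z^*+\mathbf P^k\mathbf n,\qquad\mathbf e_k=\mathbf z^{(k)}-\tilde{\mathbf z}_k,\qquad\mathbf h_k=\mathbf x^{(k+1)}-\mathbf x^*.$$

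The sequence $\tilde{\mathbf z}_k$ alternates between the reference points $\tilde{\mathbf z}_0$ and $\tilde{\mathbf z}_1$ of [11, Sec. V-B].

**Lemma IV.1.** *For all $k\ge0$ we have $\mathbf e_k\in\mathcal W$ and*

$$\nabla f(\mathbf x^*+\mathbf h_k)-\nabla f(\mathbf x^*)=\mathbf C^T(\mathbf e_k-\rho\mathbf C\mathbf h_k), \tag{4}$$

$$\mathbf e_{k+1}=\mathbf P(\mathbf e_k-2\rho\mathbf C\mathbf h_k). \tag{5}$$

*Proof.* As $\mathbf C^T\mathbf P^k\mathbf n=\mathbf 0$, the definitions give $\nabla f(\mathbf x^*)=\mathbf C^T(\tilde{\mathbf z}_k-\rho\mathbf s)$ and $\tilde{\mathbf z}_{k+1}=\mathbf P(\tilde{\mathbf z}_k-2\rho\mathbf s)$. Subtract these from the optimality condition for $\mathbf x^{(k+1)}$ and from the second line of (3), respectively. Finally, $\mathbf e_0\in\mathcal W$ by the choice of $\mathbf n$, and (5) preserves this property. $\square$

## V. CONVERGENCE FOR STRICTLY CONVEX FUNCTIONS

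The qualitative result of [11, Sec. V-B] follows directly from this recursion.

**Proposition V.1.** *Suppose that $f$ is strictly convex and differentiable, and that the minimisers in (2) and (3) exist. Then $\mathbf x^{(k)}\to\mathbf x^*$ and $\mathbf e_k\to\mathbf 0$.*

*Proof.* Let $\psi(\mathbf h)=\langle\nabla f(\mathbf x^*+\mathbf h)-\nabla f(\mathbf x^*),\mathbf h\rangle\geq0$. By (4) and (5), $\|\mathbf e_{k+1}\|^2=\|\mathbf e_k\|^2-4\rho\psi(\mathbf h_k)$, so $\psi(\mathbf h_k)\to0$. The function $\psi$ is continuous, positive away from $\mathbf 0$ and nondecreasing along rays from $\mathbf 0$. It therefore has a positive lower bound outside each ball about $\mathbf 0$, and so $\mathbf h_k\to\mathbf 0$. Now (4) gives $\mathbf C^T\mathbf e_k\to\mathbf 0$, and then (5) gives $\mathbf C^T\mathbf P\mathbf e_k\to\mathbf 0$. Since the linear map $\mathbf e\mapsto(\mathbf C^T\mathbf e,\mathbf C^T\mathbf P\mathbf e)$ is injective on $\mathcal W$, we obtain $\mathbf e_k\to\mathbf 0$. $\square$

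## VI. GEOMETRIC CONVERGENCE

### A. The Bound for Strongly Convex and Smooth Functions

From now on, (2) is feasible and $f$ is $\mu$-strongly convex and $\beta$-smooth with $0<\mu\le\beta$. The minimisers in (2) and (3) then exist and are unique. Define

$$a=\frac{\rho\,\sigma^2_{\min\neq0}(\mathbf C)}{\beta},\qquad b=\frac{\rho\,\sigma^2_{\max}(\mathbf C)}{\mu},\qquad\delta=\max\Big(\frac{b-1}{b+1},\frac{1-a}{1+a}\Big)\in[0,1).$$

Let $c$ be the cosine of the Friedrichs angle between $\mathcal U$ and $\mathbf P\mathcal U$, and let $q$ be the larger root of

$$p(t)=t^2-(1-\delta)ct-\delta.$$

Since $p(\delta)\le0<p(1)$, we have $\delta\le q<1$. The rate is

$$\gamma=q^2=\delta+(1-\delta)c\left(\frac{(1-\delta)c}{2}+\sqrt{\frac{(1-\delta)^2c^2}{4}+\delta}\right)<1,$$

which is the constant in [11, Eq. (32)].

**Theorem VI.1.** *For every $\rho>0$ and every $\mathbf z^{(0)}$,*

$$\|\mathbf z^{(k)}-\tilde{\mathbf z}_k\|^2\le\gamma^{k-1}\|\mathbf z^{(0)}-\tilde{\mathbf z}_0\|^2\qquad\forall k\ge1, \tag{6}$$

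$$\|\mathbf x^{(k+1)}-\mathbf x^*\|^2\le\frac{1}{4\rho\mu}\|\mathbf z^{(k)}-\tilde{\mathbf z}_k\|^2\qquad\forall k\ge0. \tag{7}$$

*In particular, if $\gamma>0$ then*

$$\|\mathbf x^{(k)}-\mathbf x^*\|^2\le\gamma^k\epsilon\quad\forall k\geq1,\qquad\epsilon=\frac{\|\mathbf z^{(0)}-\tilde{\mathbf z}_0\|^2}{4\rho\mu\gamma^2},$$

*and if $\gamma=0$ then $\mathbf x^{(k)}=\mathbf x^*$ for all $k\ge3$.*

The proof uses the symmetric matrix

$$\mathbf S=\mathbf I-(1-\sqrt\delta)\boldsymbol\Pi,$$

which scales $\mathcal U$ by $\sqrt\delta$ and fixes $\mathcal U^\perp$. We first extract a factor $\mathbf S$ from each side of every local update. We then bound the matrix $\mathbf S\mathbf P\mathbf S$ that appears between consecutive updates.

### B. Factorising a Single Iteration

**Lemma VI.1.** *For each $k\geq0$ there is a matrix $\mathbf Q_k$, with $\|\mathbf Q_k\|\le1$ and $\operatorname{ran}(\mathbf Q_k-\mathbf I)\subseteq\mathcal U$, such that $\mathbf e_{k+1}=\mathbf P\mathbf S\mathbf Q_k\mathbf S\,\mathbf e_k$.*

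*Proof.* Write $\mathbf h=\mathbf h_k$, and write the left side of (4) as $\mu\mathbf h+\mathbf r$. Applying (1) to $f-\frac\mu2\|\cdot\|^2$ gives $\|\mathbf r\|^2\le(\beta-\mu)\langle\mathbf r,\mathbf h\rangle$. Hence the matrix

$$\mathbf H=\mu\mathbf I+\frac{\mathbf r\mathbf r^T}{\langle\mathbf r,\mathbf h\rangle}\qquad(\mathbf H=\mu\mathbf I\ \text{ if }\mathbf r=\mathbf 0)$$

satisfies $\mu\mathbf I\preceq\mathbf H\preceq\beta\mathbf I$ and $\mathbf H\mathbf h=\mu\mathbf h+\mathbf r$.

Put $\mathbf K=\rho\mathbf C\mathbf H^{-1}\mathbf C^T$ and $\mathbf y=\mathbf e_k-\rho\mathbf C\mathbf h$. Equation (4) says that $\mathbf H\mathbf h=\mathbf C^T\mathbf y$. Thus $\rho\mathbf C\mathbf h=\mathbf K\mathbf y$ and $\mathbf e_k=(\mathbf I+\mathbf K)\mathbf y$, and (5) becomes

$$\mathbf e_{k+1}=\mathbf P\mathbf R\,\mathbf e_k,\qquad\mathbf R=(\mathbf I-\mathbf K)(\mathbf I+\mathbf K)^{-1}.$$

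As $\frac\rho\beta\mathbf C\mathbf C^T\preceq\mathbf K\preceq\frac\rho\mu\mathbf C\mathbf C^T$, the symmetric matrix $\mathbf K$ vanishes on $\mathcal U^\perp$ and its eigenvalues on $\mathcal U$ lie in $[a,b]$. The decreasing function $t\mapsto(1-t)/(1+t)$ maps $[a,b]$ into $[-\delta,\delta]$. So $\mathbf R$ is the identity on $\mathcal U^\perp$, and maps $\mathcal U$ into itself with norm at most $\delta$. Take $\mathbf Q_k$ to be the identity on $\mathcal U^\perp$ and $\mathbf R/\delta$ on $\mathcal U$ (zero on $\mathcal U$ if $\delta=0$). Then $\mathbf R=\mathbf S\mathbf Q_k\mathbf S$. $\square$

### C. Bounding the Symmetric Factor

**Lemma VI.2.** *For all $\mathbf v\in\mathcal W$, $\|\mathbf S\mathbf P\mathbf S\mathbf v\|\le q\|\mathbf v\|$.*

*Proof.* The matrix $\mathbf S\mathbf P\mathbf S$ is symmetric and maps $\mathcal W$ into itself. It therefore suffices to show that $|t|\le q$ whenever $\mathbf S\mathbf P\mathbf S\mathbf v=t\mathbf v$ with $\mathbf 0\ne\mathbf v\in\mathcal W$. As $\delta\le q$, we may assume $|t|>\delta$.

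Put $\mathbf w=\mathbf P\mathbf S\mathbf v\in\mathcal W$ and $\mathbf u=\boldsymbol\Pi\mathbf w$. From $\mathbf S\mathbf w=t\mathbf v$ we get $\mathbf w\neq\mathbf 0$ and $\mathbf S^2\mathbf w=t\mathbf P\mathbf w$. Since $\mathbf S^2=\mathbf I-(1-\delta)\boldsymbol\Pi$, this reads

$$(\mathbf I-t\mathbf P)\mathbf w=(1-\delta)\mathbf u. \tag{8}$$

If $\mathbf u$ were zero, both $\mathbf w$ and $\mathbf P\mathbf w=\mathbf w/t$ would be orthogonal to $\mathcal U$, giving $\mathbf w\perp\mathcal W$, which is impossible. We may therefore scale $\mathbf v$ so that $\|\mathbf u\|=1$.

The vectors $\mathbf w$ and $\mathbf u$ have the same projection $\mathbf u_0$ onto the $\mathbf P$-invariant subspace $\mathcal U\cap\mathbf P\mathcal U$. Projecting (8) onto this subspace gives $\delta\mathbf u_0=t\mathbf P\mathbf u_0$, so $\mathbf u_0=\mathbf 0$ because $|t|>\delta$. Thus $\mathbf u$ and $\mathbf P\mathbf u$ are orthogonal to $\mathcal U\cap\mathbf P\mathcal U$, and Definition III.2 gives $|\langle\mathbf u,\mathbf P\mathbf u\rangle|\le c$.

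Now take the inner product of (8) with $(\mathbf I+t\mathbf P)\mathbf u$. Using $\mathbf P^2=\mathbf I$ and $\langle\mathbf w,\mathbf u\rangle=1$, we find

$$1-t^2=(1-\delta)\big(1+t\langle\mathbf u,\mathbf P\mathbf u\rangle\big)\ge(1-\delta)(1-c|t|).$$

This is the inequality $p(|t|)\le0$, and hence $|t|\le q$. $\square$

### D. Proof of the Geometric Bound

*Proof of Theorem VI.1.* By Lemma VI.1,

$$\mathbf e_k=\mathbf P\mathbf S\,\mathbf Q_{k-1}(\mathbf S\mathbf P\mathbf S)\mathbf Q_{k-2}\cdots(\mathbf S\mathbf P\mathbf S)\mathbf Q_0\,\mathbf S\,\mathbf e_0.$$

Every factor maps $\mathcal W$ into itself, and $\mathbf e_0\in\mathcal W$. By Lemma VI.2 the $k-1$ bracketed factors have norm at most $q$ on $\mathcal W$. The other factors have norm at most one. Thus $\|\mathbf e_k\|\le q^{k-1}\|\mathbf e_0\|$, which is (6).

For (7), strong convexity and (4) give

$$\mu\|\mathbf h_k\|^2\le\langle\mathbf e_k-\rho\mathbf C\mathbf h_k,\mathbf C\mathbf h_k\rangle=\frac{\|\mathbf e_k\|^2-\|\mathbf e_k-2\rho\mathbf C\mathbf h_k\|^2}{4\rho}\le\frac{\|\mathbf e_k\|^2}{4\rho}.$$

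The remaining statements follow by combining (6) and (7). $\square$

**Remark 1.** *The proof needs no second derivatives, no rank condition on $\mathbf C$ and no special initialisation. Inequality (6) is the final auxiliary bound of [11, Sec. VI-C], including its constant. Since $\gamma$ is unchanged, the step size rule of [11, Sec. VI-D] applies as it stands. The value of $\epsilon$ differs from the one printed there, for the reason given in Sec. VII-B.*

## VII. A THREE-NODE EXAMPLE

Consider scalar consensus on a triangle, with $\mathbf A_{i|j}=1=-\mathbf A_{j|i}$ for $i<j$, $\mathbf d=\mathbf 0$, $f=\frac\mu2\|\cdot\|^2$, $\beta=\mu$ and $0<\rho\le\mu/2$. Then $\mathbf x^*=\mathbf 0$, and $\tilde{\mathbf z}_k=\mathbf 0$ whenever $\mathbf z^{(0)}\in\mathcal W$. We have $\mathbf C^T\mathbf C=2\mathbf I$ and $\mathbf C^T\mathbf P\mathbf C=\mathbf I-\mathbf 1\mathbf 1^T$. The cosines of the principal angles are the singular values $1,\frac12,\frac12$ of $\frac12\mathbf C^T\mathbf P\mathbf C$, so $c=\frac12$. Iteration (3) becomes

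$$\mathbf x^{(k+1)}=\frac{\mathbf C^T\mathbf z^{(k)}}{\mu+2\rho},\qquad\mathbf z^{(k+1)}=\mathbf P\mathbf S^2\mathbf z^{(k)},\qquad\delta=\frac{\mu-2\rho}{\mu+2\rho}.$$

### A. Attainment of the Rate

The unit vector $\mathbf u=\frac12\mathbf C(1,-1,0)^T$ satisfies $\boldsymbol\Pi\mathbf P\mathbf u=\frac12\mathbf u$. Put $\mathbf w=\mathbf u-q\mathbf P\mathbf u$. Then $\boldsymbol\Pi\mathbf w=(1-q/2)\mathbf u\ne\mathbf 0$, and $p(q)=0$ gives $\mathbf P\mathbf S^2\mathbf w=-q\mathbf w$. Starting from $\mathbf z^{(0)}=\mathbf w$, we obtain

$$\|\mathbf x^{(k+1)}\|^2=\gamma^k\|\mathbf x^{(1)}\|^2>0.$$

On this network the rate $\gamma$ is therefore attained for every $\delta\in[0,1)$.

### B. Two Estimates That Cannot Be Retained

Now take $\rho=\mu/2$, so that $\delta=0$, $q=\frac12$ and $\gamma=\frac14$. Start from $\mathbf z^{(0)}=\mathbf P\mathbf w$, which lies in $\mathcal W\cap\mathcal U^\perp$. Then $\mathbf z^{(k)}=(-q)^{k-1}\mathbf w$ for all $k\geq1$, and (6) holds with equality.

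In particular $\|\mathbf e_2\|^2=\gamma\|\mathbf e_0\|^2$. This contradicts the intermediate inequality $\|\mathbf e_{k+2}\|^2\le\gamma^2\|\mathbf e_k\|^2$ in [11, Sec. VI-C]. It also shows that iterating a uniform two-step bound in the Euclidean norm yields at best the rate $\sqrt\gamma$ in this example.

For the same trajectory, $\|\mathbf x^{(2)}\|^2=\frac{3}{8\mu^2}\|\mathbf z^{(0)}\|^2$. The value of $\epsilon$ printed in [11] would bound this by $\frac{1}{2\mu}\|\mathbf z^{(0)}\|^2$, which fails for $\mu<\frac34$. Theorem VI.1 gives the valid bound $\frac{1}{2\mu^2}\|\mathbf z^{(0)}\|^2$.

## VIII. CONCLUSIONS

We have proved the geometric convergence of PDMM for strongly convex, smooth costs at the rate stated by Sherson, Heusdens and Kleijn. A rank-one secant matrix turns each iteration into a linear map. A symmetric factorisation then isolates one fixed matrix, whose norm is bounded by the root of a quadratic. The argument retains the auxiliary error bound exactly and corrects the primal prefactor.
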